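# Joint Covariance Estimation (Short Proofs)

Claude

*Autonomous unpublished manuscript*

The model of Hu (2023) has independent observations

$$Y_i\sim\mathcal N_p(0,S_k),\qquad S_k=\Sigma_0+\Sigma_k+\sigma^2I,\qquad i\in V_k,\ k\in[K],$$

where $\sigma>0$ and the known groups $V_k$, of sizes $n_k$, partition $[n]$. The component $\Sigma_0=U_0\Lambda_0U_0^T$ is shared, and $\Sigma_k=U_k\Lambda_kU_k^T$ belongs to group $k$. Each $U_j$ has $r_j\ge1$ orthonormal columns. Each $\Lambda_j$ is diagonal with positive nonincreasing entries. Let $\lambda$ be the smallest of all these entries.

Hu states two theorems: the parameters are identifiable, and a two-stage spectral algorithm estimates $U_0$ with error $\lesssim\sqrt{p/n}\,\sigma^2/\lambda$ when the groups are balanced and $n\to\infty$. Our aim is a short, complete proof of each on Hu's parameter space. The first reduces to an identity $D^2=0$. The second, which Hu only sketches, follows from one matrix identity and the triangle inequality, with no eigenvector perturbation theorem.

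The constant in Hu's $\lesssim$ is unspecified, and **the bound is false if that constant is taken to be absolute**. Theorem 2.1 proves the bound with an explicit constant. The supplementary Theorem 2.2 shows that, for fixed parameters and $n\to\infty$, the constant need not depend on $K$. It also shows that the dependence on $\lambda/\sigma^2$ and on the angles between the $U_k$ cannot be removed.

We write $C(\cdot)$ for the column space, $\|\cdot\|$ for the Euclidean or operator norm, $A^+$ for the pseudoinverse, and $\preceq$ for the semidefinite order.

## 1 Identifiability

Throughout, $K\ge2$ and the parameters satisfy

$$U_0^TU_k=0\ \text{ and }\ r_0+r_k<p\ \text{ for all }k\in[K],\qquad \bigcap_{k\in[K]}C(U_k)=\{0\}.\tag{1}$$

These are Hu's assumptions, with $2(r_0+r_k)<p$ weakened to $r_0+r_k<p$.

**Theorem 1.1** (Identifiability). *Under (1), the matrices $S_1,\dots,S_K$ determine $\sigma^2$ and all $\Sigma_j,\Lambda_j$, $0\le j\le K$. They determine each $U_j$ up to an orthogonal transformation. The ranks need not be known.*

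*Proof of Theorem 1.1.* The smallest eigenvalue of $S_1$ is $\sigma^2$. So if primed parameters satisfy (1) and give the same $S_k$, then $\sigma'=\sigma$ and

$$D:=\Sigma_0'-\Sigma_0=\Sigma_k-\Sigma_k'\qquad\text{for every }k.$$

Since $\Sigma_k'\Sigma_0'=0$, we have $D\Sigma_0'=\Sigma_k\Sigma_0'$. The columns of $D\Sigma_0'$ therefore lie in every $C(U_k)$, so $D\Sigma_0'=0$. Exchanging the two parameter sets gives $D\Sigma_0=0$. Subtracting gives $D^2=0$, and $D=0$ because $D$ is symmetric.

Thus every $\Sigma_j$ is determined. Its nonzero eigenvalues give $\Lambda_j$, and $U_j$ is an orthonormal basis of its column space. $\square$

Once $\sigma^2$ is removed, this uniqueness is a case of that for the JIVE decomposition (Lock et al., 2013; Feng et al., 2018, Lemma 1). The usual argument first identifies the shared subspace, as the intersection of the signal spaces, and then recovers the components on it. Hu also identifies the subspace first. The identity $D^2=0$ skips that stage.

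## 2 Guarantee for Algorithm 1

Hu specifies the algorithm only within the proof sketch. It is the following version of AJIVE (Feng et al., 2018).

**Algorithm 1.** For each $k$, let $\hat V_k$ hold the top $r_0+r_k$ eigenvectors of $M_k=n_k^{-1}\sum_{i\in V_k}Y_iY_i^T$. Output the top $r_0$ eigenvectors $\hat U_0$ of $\sum_k\hat V_k\hat V_k^T$.

Ties may be broken arbitrarily. Dividing by $n_k-1$, as Hu does, gives the same output. Put

$$m=\min_kn_k,\qquad \rho=\frac{\sigma\sqrt{\lambda+\sigma^2}}{\lambda},\qquad \theta=1-\Big\|\frac1K\sum_{k=1}^KU_kU_k^T\Big\|.$$

The quantity $\theta$ is the misalignment of Shi and Kontar (2024). It is positive under (1), because a unit vector $x$ with $K^{-1}\sum_k\|U_k^Tx\|^2=1$ would lie in every $C(U_k)$.

Besides the min–max principle, we use two standard facts.

* **Angles** (Stewart and Sun, 1990). We have $\|\sin\Theta(\hat U,U)\|=\|(I-UU^T)\hat U\|$. Orthogonal projections $Q,\hat Q$ of equal rank satisfy $\|\hat Q-Q\|=\|(I-Q)\hat Q\|$.
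* **Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). For $\ell\ge d$ and $t>0$, all singular values of an $\ell\times d$ standard Gaussian matrix are within $\sqrt d+t$ of $\sqrt\ell$, with probability at least $1-2e^{-t^2/2}$.

**Theorem 2.1** (Guarantee for Algorithm 1). *Assume (1). Let $t>0$, and suppose that $\delta:=3(\sqrt p+t)/\sqrt m\le1/2$. With probability at least $1-2Ke^{-t^2/2}$,*

$$\|\sin\Theta(\hat U_0,U_0)\|\le\frac{6\rho\delta}{\sqrt\theta}.$$

*In particular, if $m\ge cn/K$ and $n\ge36K(\sqrt p+t)^2/c$, then with the same probability*

$$\|\sin\Theta(\hat U_0,U_0)\|\le18\sqrt{\frac{K(1+\lambda/\sigma^2)}{c\,\theta}}\cdot\frac{\sqrt p+t}{\sqrt n}\,\frac{\sigma^2}{\lambda}.\tag{2}$$

Taking $t$ to be a multiple of $\sqrt p$ in (2) gives Hu's rate.

*Proof of Theorem 2.1.* Let $E_k=S_k^{-1/2}M_kS_k^{-1/2}-I$. The vectors $S_k^{-1/2}Y_i$ are standard Gaussian. So with the stated probability, $\|E_k\|\le2(\delta/3)+(\delta/3)^2\le\delta$ for all $k$, and hence

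$$(1-\delta)S_k\preceq M_k\preceq(1+\delta)S_k,\qquad k\in[K].\tag{3}$$

The rest is deterministic. We work with the complementary projections

$$Q_0=I-U_0U_0^T,\qquad Q_k=Q_0-U_kU_k^T,\qquad \hat Q_k=I-\hat V_k\hat V_k^T.$$

First, fix $k$ and let $A_k=\Sigma_0+\Sigma_k=(M_k-\sigma^2I)-(M_k-S_k)$. Multiplying by $A_k^+$ on the left and $\hat Q_k$ on the right gives

$$(I-Q_k)\hat Q_k=A_k^+\,(M_k-\sigma^2I)\hat Q_k-A_k^+S_k^{1/2}\,E_k\,S_k^{1/2}\hat Q_k.\tag{4}$$

By (3) and min–max, the eigenvalues of $M_k$ on $C(\hat Q_k)$, which are its $p-r_0-r_k$ smallest, are within $\delta\sigma^2$ of $\sigma^2$. Hence

$$\|(M_k-\sigma^2I)\hat Q_k\|\le\delta\sigma^2,\qquad \|S_k^{1/2}\hat Q_k\|^2\le\frac{\|\hat Q_kM_k\hat Q_k\|}{1-\delta}\le3\sigma^2.$$

Also $\|A_k^+\|\le1/\lambda\le\rho/\sigma^2$, and $\|A_k^+S_k^{1/2}\|\le\rho/\sigma$ because $\sqrt{x+\sigma^2}/x$ decreases in $x>0$. Therefore (4) gives

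$$\|\hat Q_k-Q_k\|\le(1+\sqrt3)\rho\delta\le3\rho\delta=:\varepsilon.$$

Second, let $H=K^{-1}\sum_{k=1}^KQ_k$ and $\hat H=K^{-1}\sum_{k=1}^K\hat Q_k$. Then $HU_0=0$ and $H\succeq\theta Q_0$, and $\hat U_0$ holds the bottom $r_0$ eigenvectors of $\hat H$. The number $\sqrt{x^THx}$ is the length of the stacked vector $K^{-1/2}(Q_1x,\dots,Q_Kx)$, and likewise for $\hat H$. By the triangle inequality,

$$\Big|\sqrt{x^T\hat Hx}-\sqrt{x^THx}\Big|\le\varepsilon\qquad\text{for every unit vector }x.\tag{5}$$

Applying (5) on $C(U_0)$ shows, by min–max, that the $r_0$ smallest eigenvalues of $\hat H$ are at most $\varepsilon^2$. Applying it to any unit $x\in C(\hat U_0)$ then gives

$$\sqrt\theta\,\|Q_0x\|\le\sqrt{x^THx}\le2\varepsilon.$$

Thus $\|\sin\Theta(\hat U_0,U_0)\|=\|Q_0\hat U_0\|\le6\rho\delta/\sqrt\theta$. Substituting $\rho=(\sigma^2/\lambda)\sqrt{1+\lambda/\sigma^2}$ gives (2). $\square$

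Hu's sketch applies the Davis–Kahan theorem twice, and both applications need repair. The covariance error in the first has scale $\|S_k\|$ rather than $\sigma^2$, and sample size $n_k$ rather than $n$. The eigengap in the second is $K\theta$ rather than $K$. After repair, that route gives a bound of order $\delta\max_k\|S_k\|/(\lambda\theta)$. The direct proof above removes the largest eigenvalue and replaces $\theta$ by $\sqrt\theta$.

The closest analyses of this estimator are Yang and Ma (2025) and Li and Lyu (2025), in the signal-plus-noise JIVE model. Their bounds are finer in $K$ and $\theta$, and we do not reprove them. Both assume that $\theta$ is large relative to the noise, and Li and Lyu work through a series expansion of spectral projectors. Theorem 2.1 needs neither.

Our two steps have classical origins. Identity (4) is a relative form of the manipulation behind Davis and Kahan (1970); see Li (1998) and Jirak and Wahl (2018) for relative perturbation theory. The use of (5) is a null-space version of the bound of Wedin (1972) for the stacked projections. Song et al. (2026) use a related null-space estimate with a factor $\sqrt\theta$ for a different estimator.

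## 3 Extensions

**The constant in the guarantee**

The next result determines which factors in (2) are needed. It is not used in the proofs above. Put

$$\bar m=\max_kn_k,\qquad \kappa=\max_k\frac{\|S_k\|^{1/2}}{\sigma},\qquad B=\frac{51\kappa\rho^2}{\theta^{3/2}},\qquad \Gamma=\sigma(\Lambda_0+\sigma^2I)^{1/2}\Lambda_0^{-1},$$

and let $\rho_0=\|\Gamma\|\le\rho$.

**Theorem 2.2** (Leading term). *Assume the hypotheses of Theorem 2.1, and let $s>0$ and $0<a<1$. With probability at least $1-2Ke^{-t^2/2}-2e^{-s^2/2}$,*

$$\|\sin\Theta(\hat U_0,U_0)\|\le\frac{3\rho_0(\sqrt p+s)}{\sqrt{\theta Km}}+B\delta^2.$$

*With probability at least $1-2Ke^{-t^2/2}-a$,*

$$\|\sin\Theta(\hat U_0,U_0)\|\ge\frac{a\rho_0}{\sqrt{2\theta K\bar m}}-B\delta^2.$$

*Proof of Theorem 2.2.* We linearize the averaged projections, as Fan et al. (2019) do for distributed PCA. Work first on the event (3).

Transpose (4), multiply on the right by $U_0$, and use $A_k^+U_0=U_0\Lambda_0^{-1}$. Since $\hat Q_k$ commutes with $M_k$,

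$$\hat Q_kU_0=(M_k-\sigma^2I)\hat Q_k\cdot\hat Q_kU_0\Lambda_0^{-1}-\hat Q_k(M_k-S_k)U_0\Lambda_0^{-1}.$$

The first term has norm at most $\rho\delta\varepsilon$, because $\|\hat Q_kU_0\|\le\varepsilon$. In the second, replacing $\hat Q_k$ by $Q_k$ costs at most $\varepsilon\|(M_k-S_k)A_k^+\|\le\kappa\rho\delta\varepsilon$. Moreover $Q_kS_kU_0=0$ and $\|H^+\|=1/\theta$. Averaging over $k$ gives

$$\|H^+\hat HU_0+L\|\le\frac{(1+\kappa)\rho\delta\varepsilon}{\theta},\qquad L:=\frac1K\sum_kH^+Q_kM_kU_0\Lambda_0^{-1}.$$

Let $R$ be an orthogonal polar factor of $U_0^T\hat U_0$. Since $1-\cos\le\sin$ on $[0,\pi/2]$, we have $\|\hat U_0-U_0R\|\le2\|Q_0\hat U_0\|\le4\varepsilon/\sqrt\theta$. From $H^+H=Q_0$ and $HU_0=0$,

$$Q_0\hat U_0=-H^+\hat HU_0R+H^+\hat H\hat U_0+H^+(H-\hat H)(\hat U_0-U_0R).$$

The last two terms have norms at most $\varepsilon^2/\theta$ and $4\varepsilon^2/\theta^{3/2}$. As $\varepsilon=3\rho\delta$ and $\theta\le1\le\kappa$, we obtain

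$$\big|\,\|\sin\Theta(\hat U_0,U_0)\|-\|L\|\,\big|\le B\delta^2.\tag{6}$$

Next, write $L=NZ\Gamma$. For $i\in V_k$, the $i$-th column of $N$ is $H^+Q_kY_i/(\sigma Kn_k)$, and the $i$-th row of $Z$ is $Y_i^TU_0(\Lambda_0+\sigma^2I)^{-1/2}$. On (3) we have $\frac12Q_k\preceq\sigma^{-2}Q_kM_kQ_k\preceq\frac32Q_k$, so

$$\frac{H^+}{2K\bar m}\preceq NN^T=\sum_k\frac{H^+Q_kM_kQ_kH^+}{\sigma^2K^2n_k}\preceq\frac{3H^+}{2Km}.\tag{7}$$

Last, drop the restriction to (3). The matrix $Z$ is standard Gaussian, and it is independent of $N$ because $Q_kS_kU_0=0$. Condition on $N$.

For the upper bound, choose a $p\times n$ matrix $W$ with orthonormal rows and $N=NW^TW$. Then $WZ$ is a $p\times r_0$ standard Gaussian matrix. Hence $\|L\|\le2\|N\|\rho_0(\sqrt p+s)$, except with probability at most $2e^{-s^2/2}$.

For the lower bound, choose unit vectors $x,y$ with $\|N^Tx\|=\|N\|$ and $\|\Gamma y\|=\rho_0$. Then $x^TLy\sim\mathcal N(0,\|N\|^2\rho_0^2)$. Hence $\|L\|\ge a\|N\|\rho_0$, except with probability at most $a$.

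Intersecting each event with (3) and using (6) and (7) proves both claims. $\square$

Now fix the parameters, let $n\to\infty$ with $m\ge cn/K$, and take $t=\log n$. Then $B\delta^2=o(n^{-1/2})$. With probability at least $1-2e^{-s^2/2}-o(1)$,

$$\|\sin\Theta(\hat U_0,U_0)\|\le4\sqrt{\frac{1+\lambda/\sigma^2}{c\,\theta}}\cdot\frac{\sqrt p+s}{\sqrt n}\,\frac{\sigma^2}{\lambda}.$$

This is (2) without the factor $\sqrt K$.

The remaining factor $\sqrt{(1+\lambda/\sigma^2)/\theta}$ is necessary in general. Take $p=5$, $K=2$, $n_1=n_2=n/2$, all ranks equal to one, and $\Lambda_0=\Lambda_1=\Lambda_2=\lambda$. For $0<\varphi\le\pi/4$, let

$$U_0=e_1,\qquad U_1=e_2\cos\varphi+e_3\sin\varphi,\qquad U_2=e_2\cos\varphi-e_3\sin\varphi.$$

All of Hu's assumptions hold, with $\theta=\sin^2\varphi$ and $\rho_0=\rho$. By the lower bound, with probability at least $1-a-o(1)$,

$$\|\sin\Theta(\hat U_0,U_0)\|\ge\frac a5\sqrt{\frac{1+\lambda/\sigma^2}{\theta}}\cdot\sqrt{\frac pn}\,\frac{\sigma^2}{\lambda}.$$

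So no constant in Hu's bound can stay bounded over these models as $\lambda/\sigma^2\to\infty$ or as $\theta\to0$.

**Structured precision matrices**

Hu also proposes the model in which $S_k$ is the precision matrix of group $k$, with Algorithm 1 applied to $M_k^{-1}$. The same proof covers it. Assume (1) and $\delta\le1/4$. With probability at least $1-2Ke^{-t^2/2}$, every $S_k^{1/2}M_kS_k^{1/2}$ is within $\delta$ of $I$, so its inverse is within $2\delta$ of $I$. Then (3) holds for $M_k^{-1}$ with $2\delta$ in place of $\delta$, and the error is at most $12\rho\delta/\sqrt\theta$.

Our proof uses that the noise term is a multiple of $I$, so it does not address Hu's heteroskedastic conjecture.
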